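\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cef}{\textsc{CEF}}

\title{A Sharp Threshold for Consistent Time Series Estimation\\ with Arbitrary Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an auto-regressive model of order $d$ in which a constant fraction $\eps<1/2$ of the observations is overwritten. The corrupted locations are scattered and independent of the series, while the values come from an adversary who sees the whole series. For independent data, such contamination rules out consistency. We show that for time series it need not, and we find the exact threshold. Let the innovations have tail index $\alpha$ and let the model have spectral radius $\rho$. For almost every stable model, of any order, consistent estimation is possible if
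\[
(1-2\eps)\log\frac{1-\eps}{\eps}>\alpha\log\frac1\rho,
\]
and impossible if the inequality is reversed. Below the threshold, a nearly linear time algorithm attains the minimax rate $n^{-1/\alpha}$. For $\alpha<2$ this is the rate that classical estimators attain on clean data. Above the threshold, two distinct models can be corrupted to give exactly the same observations at every sample size. For Gaussian innovations this happens at every $\eps>0$.
\end{abstract}

\section{Introduction}
River flows, network loads and interest rates are often described by the auto-regressive model AR($d$), in which $x_t=\sum_{i=1}^dw_ix_{t-i}+\xi_t$ for i.i.d.\ innovations $\xi_t$. Such records contain two kinds of extreme values \cite{Fox,MMY}. An \emph{innovation outlier} is a large $\xi_t$, a real shock that travels through the dynamics. An \emph{additive} or \emph{replacement outlier} is a wrong reading that leaves the dynamics alone. The first kind can improve estimates of $w$. The second kind biases them, and the classical robust estimators aim to keep this bias small.

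Bhatia, Jain, Kamalaruban and Kar \cite{BJKK} set a more demanding goal: an efficient estimator that is \emph{consistent} despite many arbitrary outliers, provided that their locations are chosen obliviously. Their analysis concerns Gaussian innovations and $O(n/(d\log n))$ outliers among $n$ observations. We ask when this goal can be reached with a \emph{constant} fraction of outliers whose values are unrestricted. There is reason to expect that it never can. The outliers affect both the covariates and the responses of the lagged regression, and for independent samples this forces an error of order $\eps$ \cite{CGR,Gao}.

We show that the answer depends on a competition between the two kinds of outliers. Suppose that $\P(|\xi_t|>u)\asymp u^{-\alpha}$. The largest shock then has size about $n^{1/\alpha}$. It decays like $\rho^j$, so it stays visible for about $\log n/(\alpha\log(1/\rho))$ steps, and a $1-\eps$ fraction of these steps is uncorrupted. To forge such an excursion, the adversary needs a stretch in which it controls a $1-\eps$ fraction of the points. When the locations are scattered, the longest such stretch has length at most about $\log n/J(\eps)$, where
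\[
J(\eps)=(1-2\eps)\log\frac{1-\eps}{\eps}.
\]
Our main result, Theorem~\ref{thm:main}, says that comparing these two lengths gives the exact threshold for consistency. The threshold does not involve $d$. For Student innovations with three degrees of freedom and $\rho=0.9$, it is $\eps\approx0.31$, and it tends to $1/2$ as $\rho\to1$.

Each direction has its own difficulty. a) The estimator has to certify that an excursion is real without trusting any single observation. It then has to decode the excursion, although every window of $d+1$ points may be corrupted. b) For the lower bound it is not enough to forge excursions. The bulk of the series carries $\Omega(n)$ information about $w$, and all of it has to be erased using locations that do not depend on the series. We do this with two adversaries who track each other's posterior distributions and keep them close along almost every history.

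{\bf Paper Organization}: Section~\ref{sec:warm} sets up the model and treats first-order series as a warm-up. Section~\ref{sec:ts} gives the threshold, the algorithm and its guarantees. Section~\ref{sec:lower} gives the lower bounds. Complete proofs are in the appendices.

\section{Related Works}
{\bf Time Series}: Our contamination model is a form of the replacement model of Martin and Yohai \cite{MY}. Robust estimators for it control the asymptotic bias; see \cite{MMY}. Ruwanpathirana and Tyagi \cite{RT} recently studied vector auto-regressions with oblivious locations and arbitrary values. Their error bound has a term proportional to the square root of the outlier fraction. Yang and Sandberg \cite{YS} obtain consistency assuming that a preliminary step removes all outliers with probability tending to one. Chen, Koehler, Moitra and Yau \cite{CKMY} study filtering with random locations and arbitrary values when the dynamics are known. On clean data, large innovations are known to help: for $\alpha<2$, M-estimators converge at rate $n^{-1/\alpha}$ \cite{DKL}; see also \cite{CG}. We know of no earlier consistent estimator for a stable AR model under a constant fraction of outliers with unrestricted values.

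{\bf Robust Regression}: If the covariates are clean and the outliers are independent of them, consistency is possible even when most responses are corrupted \cite{BJKK17,SBRJ,dNS}. The work closest in spirit to ours is by Diakonikolas, Gao, Kane, Pensia and Xie \cite{DGKPX}. They let the corrupted responses depend on the covariates, and obtain consistency from the largest covariates, with faster rates for heavier tails. We also draw our information from extreme points. Their argument needs these points to be clean, whereas here the adversary can create them. This is what produces a threshold.

{\bf Techniques}: The length $\log n/J(\eps)$ comes from the Erd\H{o}s--R\'enyi law \cite{ER}. Our impossibility proof extends the two-point argument for Huber contamination \cite{CGR} to Markov chains, using the weighted norm from Hairer and Mattingly's proof of Harris' theorem \cite{HM}.

\section{Robust Estimation for First-Order Series}\label{sec:warm}
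\textbf{Problem Formulation and Notation}: Let $W$ be the companion matrix of $w\in\R^d$, and let $\rho=\rho(w)$ be its spectral radius. We always assume that $w$ is \emph{stable}, i.e.\ $\rho<1$. The clean series is the stationary process
\[
x_t=\sum_{i=1}^dw_ix_{t-i}+\xi_t=\sum_{j\ge0}h_j\xi_{t-j},
\qquad W^je_1=(h_j,\dots,h_{j-d+1})^\top,
\]
where $h_j=0$ for $j<0$. The innovations have \emph{tail index} $\alpha>0$ if $cu^{-\alpha}\le\P(|\xi_t|>u)\le Cu^{-\alpha}$ for $u\ge1$. They are \emph{regular} if they have a bounded, continuous, positive density $f$.

The set $Z\subseteq[n]$ of corrupted locations is independent of the innovations and is not observed. We observe $y_1,\dots,y_n$, with
\[
y_t=x_t\qquad\text{for all }t\notin Z.
\]
The other values are chosen by an \emph{adversary}. They may depend on $w$, $Z$, the entire series and additional randomness. Throughout, $0<\eps<1/2$.

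\begin{definition}[Scattered Locations]
The set $Z$ is \emph{$\eps$-scattered} if $\P(A\subseteq Z)\le\eps^{|A|}$ for every set $A$.
\end{definition}

One example is \emph{Bernoulli} locations, where each $t$ lies in $Z$ independently with probability $\eps$. Another is a uniformly random set of size $\lfloor\eps n\rfloor$, as in the experiments of \cite{BJKK}. Theorem~\ref{thm:imp}(iii) shows that some restriction on clustering is necessary.

Fix the innovation law and a class of laws for $Z$. We call $w$ \emph{estimable} if some estimator converges in probability to the true parameter, uniformly over a neighborhood of $w$, over the class, and over all adversaries. We write $\KL(\cdot\|\cdot)$ for the binary relative entropy, so that $J(\eps)=\KL(1-\eps\|\eps)$. Constants $c,C$ may depend on the model and on fixed tuning parameters, but never on $n$ or the adversary.

\begin{theorem}\label{thm:warm}
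Let $d=1$ and $0<w<1$. Suppose that the innovations are regular with tail index $\alpha$ and that the locations are Bernoulli. Then $w$ is estimable if $\eps<w^\alpha/(1+w^\alpha)$, and is not estimable if $\eps>w^\alpha/(1+w^\alpha)$.
\end{theorem}

The estimator is simple. Call an interval \emph{geometric} if $|y_t|\ge\log n$ throughout it, and the ratios $|y_{t+1}/y_t|$ inside it differ from one another by at most $(\log n)^{-1/4}$. Return the first ratio of a longest geometric interval. This works because, below the threshold, the longest uncorrupted excursion is longer than the longest run of outliers. See Appendix~\ref{app:warm}.

\section{Robust Time Series Estimation}\label{sec:ts}
We now turn to any order $d$ and any scattered $Z$, where uncorrupted excursions need not exist.

\begin{definition}[Non-degeneracy]
The vector $w$ is \emph{non-degenerate} if $w_d\ne0$ and no quotient of two distinct eigenvalues of $W$ is a root of unity.
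\end{definition}

Lebesgue-almost every $w$ is non-degenerate, as is every $w\ne0$ when $d=1$.

\begin{theorem}[Threshold]\label{thm:main}
Let $w$ be non-degenerate, and let the innovations be regular with tail index $\alpha$. Consider the class of all $\eps$-scattered locations.
\begin{enumerate}
\item If $J(\eps)>\alpha\log(1/\rho)$, then $w$ is estimable at rate $n^{-1/\alpha}$. This rate is locally minimax whenever $\log f$ is Lipschitz, as it is for every Student law.
\item If $J(\eps)<\alpha\log(1/\rho)$, then $w$ is not estimable.
\end{enumerate}
\end{theorem}

The first part follows from Theorems~\ref{thm:upper} and~\ref{thm:rate}. The second follows from Theorem~\ref{thm:imp}(i), with $\beta$ slightly smaller than $\alpha$.

\subsection{\cef: Certified Excursion Fitting}
The algorithm takes a decay rate $r$, a tolerance $\eps_1$ and an integer $M$ that sets the confidence level. We require
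\begin{equation}\label{eq:tune}
0<r<\rho,\qquad \eps<\eps_1<\tfrac12,\qquad \KL(1-\eps_1\|\eps)>\alpha\log(1/r).
\end{equation}
Such $r$ and $\eps_1$ exist exactly when $J(\eps)>\alpha\log(1/\rho)$. Choosing them needs only upper bounds on $\eps$ and $\alpha$ and a lower bound on $\rho$. Set $y_t=0$ for $t>n$.

\begin{definition}[Certificate]
A time $t\in[n]$ is \emph{certified at level $R$} if
\[
\#\{0\le j<k:\ 1+|y_{t+j}|<Rr^j\}\le\eps_1k\qquad\text{for every }k\ge M.
\]
\end{definition}

Every time is certified at level $1$, and the condition becomes stronger as $R$ grows. We say that a sequence $(s_t)_{t\in I}$ on an interval $I$ \emph{solves the recurrence} $v\in\R^d$ if $s_t=\sum_iv_is_{t-i}$ whenever $t-d,t\in I$.

\begin{algorithm}[h]
\caption{\cef: Certified Excursion Fitting}
\begin{algorithmic}[1]
\REQUIRE Data $y_1,\dots,y_n$, order $d$, parameters $r,\eps_1,M$
\STATE Find the largest $R\in\{1,2,4,\dots\}$ at which some time is certified. Let $\hat t$ be such a time.
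\STATE $I\leftarrow\{\hat t+M^2,\dots,\hat t+2M^2-1\}$, \ $\tau\leftarrow e^{M^2}$, \ $\phi(u)\leftarrow\min\{|u|/\tau,1\}$.
\STATE Minimize $\big\lceil\sum_{t\in I}\phi(y_t-s_t)\big\rceil$ over $v\in[-2^d,2^d]^d$ and sequences $s$ solving the recurrence $v$ on $I$.
\STATE \textbf{return} $\hat w\leftarrow v$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Consistency Guarantees}
\begin{theorem}\label{thm:upper}
Let $w^\circ$ be non-degenerate, let the innovations have tail index $\alpha$, and let \eqref{eq:tune} hold at $w^\circ$. There are constants $c,C$ and a neighborhood of $w^\circ$ with the following property. For every true parameter $w$ in this neighborhood, every $\eps$-scattered $Z$, every adversary and every $C\le M\le(\log n)^{1/3}$, with probability at least $1-e^{-cM}$, \cef\ uses $O(n\log^2n)$ arithmetic operations and ensures
\[
\|\hat w-w\|_2\le e^{CM^2}n^{-1/\alpha}.
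\]
\end{theorem}

A constant $M$ gives error $O(n^{-1/\alpha})$ at any fixed confidence level. Taking $M=\lceil\sqrt{\log\log n}\rceil$ gives error $\tilde O(n^{-1/\alpha})$ with probability tending to one. The innovations need not be symmetric or have a density or a mean, and their law need not be known. Like the analysis in \cite{BJKK}, ours has a coarse phase and a fine phase. Both lemmas assume the hypotheses of Theorem~\ref{thm:upper}. Write $N=n^{1/\alpha}$.

\textbf{Coarse phase}: The certificate locates one of the largest real shocks.

\begin{lemma}\label{lem:coarse}
There is a constant $C_1$ such that, with probability at least $1-Ce^{-cM}$, some time $u$ satisfies $|u-\hat t|\le C_1M$ and $|\xi_u|\ge Ne^{-C_1M}$.
\end{lemma}

The threshold enters here. The adversary may put $k$ forged points in front of a real excursion that is smaller by a factor $r^k$. Such excursions are $r^{-\alpha k}$ times more common. However, the required locations are available with probability at most $e^{-k\KL(1-\eps_1\|\eps)}$, and by \eqref{eq:tune} the product decays geometrically in $k$.

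\textbf{Fine phase}: There are few shocks this large, and their times are independent of $Z$. So $Z$ is typical near each of them, and the fit recovers the excursion.

\begin{lemma}\label{lem:fine}
Outside an event of probability $Ce^{-M}$, the conclusion of Lemma~\ref{lem:coarse} implies $\|\hat w-w\|_2\le e^{CM^2}/N$.
\end{lemma}

The two lemmas give the error bound in Theorem~\ref{thm:upper}. Appendix~\ref{app:upper} proves them and bounds the running time.

\section{Limits of Consistent Estimation}\label{sec:lower}
The results of this section hold for every stable $w$, even when the innovation law is known.

\subsection{Exact Indistinguishability}
\begin{theorem}\label{thm:imp}
Let the innovations be regular, with $\E|\xi_t|^\beta<\infty$ for some $\beta>0$. Consider any of the following cases.
\begin{enumerate}
\item[(i)] $J(\eps)<\beta\log(1/\rho)$, and $Z$ has a suitable $\eps$-scattered law.
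\item[(ii)] $\log\frac{1-\eps}{\eps}<\beta\log(1/\rho)$, and $Z$ is Bernoulli.
\item[(iii)] Time is cut into blocks of a suitable fixed length, and $Z$ is the union of blocks chosen independently with probability $\eps$.
\end{enumerate}
Then there is $\delta>0$ such that, for every $w'$ with $\|w'-w\|_2\le\delta$ and every $n$, some adversary for $w$ and some adversary for $w'$ produce the same law of $(y_1,\dots,y_n)$.
\end{theorem}

Gaussian innovations have all moments. By (ii), no Gaussian AR model is estimable under Bernoulli locations with any $\eps>0$. All three cases follow from one proposition.

\begin{proposition}\label{prop:block}
Let the innovations be as in Theorem~\ref{thm:imp}, let $0<L<\beta\log(1/\rho)$, and let $m$ be large enough in terms of $w,\beta,L$. Let $\omega$ be a law on subsets of $[m]$ such that
\[
\omega([m])>0\qquad\text{and}\qquad \omega(S^c)\ge e^{-Lm}\omega(S)\quad\text{for all }S.
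\]
If $Z$ is drawn from $\omega$ independently on consecutive blocks of length $m$, then the conclusion of Theorem~\ref{thm:imp} holds.
\end{proposition}

The adversaries fill the corrupted set $S$ of a block with entries of a \emph{decoy} block. Since $S^c$ could also have been the corrupted set, the observer cannot be sure which of the two blocks is real. Well-chosen decoys ensure that observing a block increases a posterior moment by a factor of at most $O(e^{Lm})$. Over the same block, the dynamics shrink the $\beta$-th moment by a factor of about $\rho^{\beta m}$, which outweighs this increase. See Appendix~\ref{app:lower}.

\subsection{Optimality of the Rate}
\begin{theorem}\label{thm:rate}
Let $Z$ be Bernoulli and let $n$ be large. Suppose that either
\begin{enumerate}
\item[(a)] the innovations have tail index $\alpha$, $\log f$ is Lipschitz, and $\|w'-w\|_2\le c\,\eps n^{-1/\alpha}$; or
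\item[(b)] the innovations are centered Gaussian and $\|w'-w\|_2\le c\,\eps/\log n$.
\end{enumerate}
Here $c>0$ is small and does not depend on $\eps$. Then some adversary for $w$ brings the law of $y$ within total variation distance $1/4$ of the clean series with parameter $w'$. Hence every estimator has error at least $\|w'-w\|_2/2$ with probability at least $3/8$ in one of the two models.
\end{theorem}

\begin{remark}
Part (b) with $\eps=n^{-1/4}$ shows that the rate $\tilde O(n^{-1/2})$ stated in \cite{BJKK} cannot hold if outlier values may depend on the series. It was noted in \cite{RT} that the proof in \cite{BJKK} seems to need outliers that are independent of the noise.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} fails without some non-degeneracy assumption. The seasonal model $x_t=ax_{t-d}+\xi_t$ consists of $d$ independent first-order series. By Theorem~\ref{thm:imp}(i), applied to each of them, it is not estimable once $J(\eps)<d\alpha\log(1/\rho)$.
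\end{remark}

\begin{remark}
We treat $d$ and $w$ as fixed and do not track constants. We do not settle the boundary case $J(\eps)=\alpha\log(1/\rho)$. For exactly Bernoulli locations and $d\ge2$, the conditions of Theorems~\ref{thm:upper} and~\ref{thm:imp}(ii) differ by the factor $1-2\eps$, and the range between them remains open.
\end{remark}

\appendix

\section{Supplementary Material for First-Order Series}\label{app:warm}
\subsection{Tail Bounds}
The facts in this subsection hold for every $d$. Fix $\rho_+\in(\rho,1)$. Cauchy's formula for the resolvent on the circle of radius $\rho_+$ gives, for all $w'$ near $w$,
\begin{equation}\label{eq:decay}
\|(W')^j\|\le C\rho_+^j,\qquad |h'_j-h_j|\le C\|w'-w\|_2\,\rho_+^j .
\end{equation}

\begin{lemma}\label{lem:tail}
If the innovations have tail index $\alpha$ and $|a_j|\le a\rho_+^j$, then $\P(|\sum_{j\ge0}a_j\xi_{t-j}|>u)\le C(a/u)^\alpha$ for all $u>0$.
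\end{lemma}
\begin{proof}
The event forces $|\xi_{t-j}|>(1-\sqrt{\rho_+})\rho_+^{-j/2}u/a$ for some $j$. Take a union bound.
\end{proof}

\begin{lemma}\label{lem:chern}
Let $Z$ be $\eps$-scattered and let $\eps<q<1$. There is $c=c(q,\eps)>0$ such that, for every fixed finite set $A$ and every $s\ge0$,
\[
\P(|Z\cap A|\ge q|A|)\le e^{-|A|\KL(q\|\eps)},\qquad \P(|Z\cap A|\ge q|A|+s)\le e^{-cs}.
\]
\end{lemma}
\begin{proof}
For $\lambda>0$ we have $\E e^{\lambda|Z\cap A|}=\sum_{S\subseteq A}(e^\lambda-1)^{|S|}\P(S\subseteq Z)\le(1-\eps+\eps e^\lambda)^{|A|}$. Apply Markov's inequality. For the first bound, optimize over $\lambda$. For the second, take $\lambda$ small enough that $1-\eps+\eps e^\lambda\le e^{\lambda q}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:warm}}
The negative part is Theorem~\ref{thm:imp}(ii), with $\beta$ slightly smaller than $\alpha$. For the positive part, the hypothesis lets us choose $c_1$ with
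\[
\alpha\log\frac1w+\log\frac1{1-\eps}<\frac1{c_1}<\log\frac1\eps .
\]
Put $\ell=\lfloor c_1\log n\rfloor$ and $T=\log n$. All estimates below are uniform near $w$.

\emph{A geometric interval of length $\ell$ exists.} Cut $[n]$ into blocks of length $\ell$. For large $u$ and any $\mu\in\R$,
\[
\P(|\mu+\xi_t|\ge u)\ge\min\{\P(|\xi_t|\ge3u),\P(|\xi_t|\le u)\}\ge cu^{-\alpha}.
\]
Consider the event that a block starts with $|x_t|\ge2Tw^{-\ell}$, has all its other innovations bounded by $\sqrt T$, and avoids $Z$. Given the past, this event has probability at least $cT^{-\alpha}w^{\alpha\ell}(1-o(1))^\ell(1-\eps)^\ell\ge n^{-1+c}$. So some block satisfies it with probability tending to one. On that block $|y_t|\ge T$, and all ratios are within $T^{-1/2}$ of $w$.

\emph{Every geometric interval of length $\ell$ gives the right ratio.} Choose $\gamma>0$ small enough that $c_1\KL(1-\gamma\|\eps)>1$. By Lemma~\ref{lem:chern}, with probability tending to one, every interval of length $\ell$ has at least $\gamma\ell$ clean points. It then has at least $\gamma\ell/3$ pairs of successive clean times $s<t$ with $t-s\le2/\gamma$.

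Fix $\eta>0$, and suppose that the interval is geometric and its first ratio differs from $w$ by more than $2\eta$. For large $n$, either all its ratios exceed $w+\eta$ or all are below $w-\eta$. Each of the pairs above then satisfies $|x_t-w^{t-s}x_s|\ge c|x_s|\ge cT$. Hence each $(s,t]$ contains an innovation of size at least $c'T$. The probability that some interval of length $\ell$ contains $\gamma\ell/3$ such innovations is at most $n2^\ell(CT^{-\alpha})^{\gamma\ell/3}$, which tends to zero. \qed

\section{Supplementary Material for Robust Time Series Estimation}\label{app:upper}
We use two published results.
\begin{itemize}
\item \emph{Zeros of recurrences} \cite{Sch}. A nonzero solution of a non-degenerate recurrence of order at most $d$ has at most $z_d$ zeros, where $z_d$ depends only on $d$.
\item \emph{Sign patterns} \cite{War,BPR}. Fix $k$. A family of $s\ge2$ real polynomials of degree at most $D\ge2$ in $k$ variables takes at most $(sD)^{O(k)}$ sign patterns in $\{-,0,+\}^s$. A point realizing each pattern can be found with $(sD)^{O(k)}$ arithmetic operations.
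\end{itemize}
We shrink the neighborhood of $w^\circ$ so that $\rho-r$ and $|w_d|$ are bounded away from zero and \eqref{eq:decay} holds. We take $M$ larger than a suitable constant. Since $M\le(\log n)^{1/3}$, this makes $n$ large and gives $e^{CM^2}=n^{o(1)}$. Constants do not depend on $M$.

Write
\[
x_{u+j}=\xi_uh_j+\tilde x_{u,j}.
\]
The remainder $\tilde x_{u,j}$ is independent of $\xi_u$, and Lemma~\ref{lem:tail} applies to it. Let $Q=[e_1,We_1,\dots,W^{d-1}e_1]$. This matrix is unit triangular, so $\|Q^{-1}\|\le C$.

\subsection{The Impulse Response Is Rarely Small}
\begin{lemma}\label{lem:h}
For each $\gamma\in(0,1)$ there are $\ell$ and $c_0>0$ such that, for all $w$ near $w^\circ$, at most $\gamma\ell$ of any $\ell$ consecutive indices $j\ge0$ satisfy $|h_j|<c_0\rho^j$.
\end{lemma}
\begin{proof}
Take $\ell>z_d/\gamma$. At $w^\circ$, for every unit vector $s$, the sequence $(e_1^\top W^js)_{j\in\mathbb Z}$ is a nonzero solution of the recurrence. So the $(z_d+1)$-th smallest of the numbers $|e_1^\top W^js|$, $0\le j<\ell$, is positive. This order statistic is continuous in $(s,w)$. By compactness it is at least some $c>0$ for all unit $s$ and all $w$ near $w^\circ$.

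Apply this with $s=W^ie_1/\|W^ie_1\|$. It remains to note that $\rho^i\le\|W^i\|\le C\|W^iQ\|\le C'\|W^ie_1\|$, because the columns of $W^iQ$ are $W^kW^ie_1$ for $k<d$.
\end{proof}

\subsection{Coarse Analysis}
\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $R_0=Ne^{-M}$.

\emph{Step 1: some time is certified at level $2R_0$.} Except with probability $\exp(-ce^{\alpha M/2})$, some $u\in[1,n/2]$ has $|\xi_u|\ge Ne^{-M/2}$. Take the first such $u$. Only indices $j\le j_*:=\log N/\log(1/r)$ can count against its certificate, and $u+j_*\le n$.

Apply Lemma~\ref{lem:h} with $\gamma=(\eps_1-\eps)/3$. Since $\rho>r$, there is $c_2>0$ such that $c_0Ne^{-M/2}\rho^j\ge2n^{c_2}$ for all $j\le j_*$. By independence and a union bound over $u$ and $j$, we have $\max_{j\le j_*}|\tilde x_{u,j}|\le n^{c_2}$ except with probability $Ce^{\alpha M/2}j_*n^{-c_2\alpha}\le e^{-M}$. If $j\le j_*$, $u+j\notin Z$ and $|h_j|\ge c_0\rho^j$, it follows that
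\[
|y_{u+j}|\ge\tfrac12c_0Ne^{-M/2}\rho^j\ge2R_0r^j .
\]
For $k\ge M\ge\ell$, at most $2\gamma k$ indices $j<k$ have $|h_j|<c_0\rho^j$. Also, $Z$ is independent of $u$. So Lemma~\ref{lem:chern} gives $|Z\cap[u,u+k)|\le(\eps+\gamma)k$ for all $k\ge M$, except with probability $Ce^{-cM}$. Thus $u$ is certified at level $2R_0$. Consequently $\hat t$ is certified at level $R_0$.

\emph{Step 2: certified times are close to large clean values.} For $t\in[n]$, let $k(t)$ be the first $j\ge0$ with $1+|x_{t+j}|\ge R_0r^j$. It is finite and independent of $Z$. Every $j<k(t)$ with $t+j\notin Z$ counts against the certificate of $t$ at level $R_0$. So if $t$ is certified and $k(t)=k\ge M$, then $|Z\cap[t,t+k)|\ge(1-\eps_1)k$. Lemmas~\ref{lem:tail} and~\ref{lem:chern} give
\begin{equation}\label{eq:race}
\P(t\text{ is certified at level }R_0,\ k(t)=k)\le C(R_0r^k)^{-\alpha}e^{-k\KL(1-\eps_1\|\eps)}=CR_0^{-\alpha}e^{-c_3k},
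\end{equation}
where $c_3>0$ by \eqref{eq:tune}. The sum over $t\in[n]$ and $k\ge C_2M$ is at most $Ce^{\alpha M-c_3C_2M}\le e^{-M}$, for a large constant $C_2$. Outside this event, some $t_1\in[\hat t,\hat t+C_2M]$ has $|x_{t_1}|\ge Ne^{-C_3M}$.

\emph{Step 3: large values come from recent shocks.} By Lemma~\ref{lem:tail}, if $C_4$ is large, then except with probability $e^{-M}$,
\[
\Big|\sum_{j>C_4M}h_j\xi_{t-j}\Big|\le\tfrac12Ne^{-C_3M}\qquad\text{for all }t\in[2n].
\]
Since $\sum_j|h_j|\le C$, some $u\in[t_1-C_4M,t_1]$ has $|\xi_u|\ge cNe^{-C_3M}$.
\end{proof}

\subsection{Fine Analysis}
\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Let $\mathcal B=\{u\in[-n,2n]:|\xi_u|\ge Ne^{-C_1M}\}$, so that $\E|\mathcal B|\le e^{CM}$.

Let $\mathcal A$ be the family of all sets $\{j\in I_0:|g_j|>a\}$, where $a>0$, $I_0\subset[0,3M^2)$ is an interval of length $M^2$, and $g$ solves some real recurrence of order $2d$ on $I_0$. Each $g_j^2-a^2$ is a polynomial of degree $O(M^2)$ in $4d+1$ variables: $a$, the coefficients and the initial values. The bound on sign patterns gives $|\mathcal A|\le M^C$.

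With probability at least $1-3e^{-M}$, every $u\in\mathcal B$ satisfies:
\begin{enumerate}
\item[(F1)] $u\notin[n-3M^2,n+M^2]$;
\item[(F2)] $|\tilde x_{u,j}|\le\tau/M^2$ for all $0\le j<3M^2$;
\item[(F3)] $|Z\cap(u+A)|\le\eps_1|A|+C_5M$ for all $A\in\mathcal A$.
\end{enumerate}
Indeed, (F1) fails with probability at most $CM^2e^{CM}/n$. By Lemma~\ref{lem:tail}, (F2) fails with probability at most $CM^2e^{CM}(M^2/\tau)^\alpha$. Since $\mathcal B$ is independent of $Z$, Lemma~\ref{lem:chern} shows that (F3) fails with probability at most $e^{CM}M^Ce^{-cC_5M}$. We take $C_5$ large.

Let $u$ be the time from Lemma~\ref{lem:coarse}. Then $u\in\mathcal B$ and $I\subset u+[0,3M^2)$, and (F1) gives $I\subset[n]$. The sequence $s^*_t=\xi_uh_{t-u}$ solves the recurrence $w$ on $I$, and stability gives $w\in[-2^d,2^d]^d$. So the pair $(v,s)$ chosen by \cef\ satisfies
\[
\sum_{t\in I}\big(\phi(y_t-s_t)-\phi(y_t-s^*_t)\big)\le1 .
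\]
Put $g=s-s^*$. The function $\phi$ is even and subadditive. Hence a term with $t\in Z$ is at least $-\phi(g_t)$, and by (F2) a term with $t\notin Z$ is at least $\phi(g_t)-2/M^2$. This gives
\[
\sum_{t\in I}\phi(g_t)\le3+2\sum_{t\in I\cap Z}\phi(g_t).
\]
The sequence $g$ solves the recurrence of order $2d$ whose characteristic polynomial is the product of those of $v$ and $w$. So (F3) applies to its level sets:
\[
\sum_{t\in I\cap Z}\phi(g_t)=\int_0^1\big|Z\cap\{t\in I:|g_t|>a\tau\}\big|\,da\le\eps_1\sum_{t\in I}\phi(g_t)+C_5M .
\]
As $\eps_1<1/2$, we obtain $\sum_{t\in I}\phi(g_t)\le CM$. Thus $|g_t|\ge\tau$ at no more than $CM$ of the $M^2$ points of $I$. For large $M$, there are $2d$ consecutive points of $I$ on which $|g_t|<\tau$.

At each of the last $d$ of these points, the two recurrences give
\[
\xi_u\,(v-w)^\top W^{t-1-u}e_1=\sum_i(v_i-w_i)s^*_{t-i}=g_t-\sum_iv_ig_{t-i},
\]
and the right side is at most $C\tau$ in magnitude. Hence $\|(v-w)^\top W^{j}Q\|\le C\tau/|\xi_u|$ for some $0\le j\le3M^2$. Since $w_d\ne0$, the matrix $W$ is invertible, and
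\[
\|v-w\|_2\le C\tau\|W^{-1}\|^{3M^2}e^{C_1M}/N\le e^{CM^2}/N. \qedhere
\]
\end{proof}

\subsection{Running Time}
Repeat \eqref{eq:race} with $N^2$ in place of $R_0$, and use Lemma~\ref{lem:tail} alone for $k<M$. This shows that, with probability $1-n^{-1+o(1)}$, no time is certified at level $N^2$. A doubling search then tries $O(\log n)$ levels. Each level costs $O(n\log n)$ operations, because only indices with $Rr^j>1$ matter.

For the fit, split into at most $4^{M^2}$ cases according to the position of each $y_t-s_t$ relative to $-\tau$, $0$ and $\tau$. In each case the constraints and the loss are polynomials of degree $O(M^2)$ in $2d$ variables. For each integer $k\le M^2$, we can therefore find a point of loss at most $k$, if there is one, in $M^{O(d)}$ operations. The fit costs $n^{o(1)}$ operations in total. This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Supplementary Material for the Lower Bounds}\label{app:lower}
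We write $\mu(U)=\int U\,d\mu$ and identify densities with measures. For a signed measure $\Delta$, we put $\|\Delta\|=|\Delta|(1)$ and $\|\Delta\|_V=|\Delta|(V)$.

\subsection{Decoys}
Let $\tilde\omega$ be a law on subsets of $[m]$ with $\tilde\omega(S^c)\ge\theta\tilde\omega(S)$ for all $S$, where $0<\theta\le1/2$. Consider the following experiment. Draw a \emph{truth} $a$ from a probability measure $\mu$. Draw a \emph{decoy} $a'$ from a kernel that depends on $a$. Independently, draw $S\sim\tilde\omega$. The \emph{transcript} is the unordered pair
\[
o=\{(a,S^c),(a',S)\}.
\]
When $a$ and $a'$ are blocks in $\R^m$, the transcript determines the block $y(o)$ that equals $a$ on $S^c$ and $a'$ on $S$.

\begin{lemma}\label{lem:decoy}
For any integrable $U_1,U_2\ge0$, the decoy kernel can be chosen so that, almost surely,
\[
\E[U_i(a)\mid o]\le(6/\theta)\,\mu(U_i),\qquad i=1,2.
\]
\end{lemma}
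\begin{proof}
It suffices to obtain $\E[U(a)\mid o]\le3/\theta$ for one function $U\ge0$ with $\mu(U)=1$. We then take $U$ to be the average of the functions $U_i/\mu(U_i)$, omitting any with $\mu(U_i)=0$.

Let $G=\{U\le2\}$, so that $\mu(G)\ge1/2$. If $a\in G$, draw $a'$ from $U\,d\mu$. Otherwise draw $a'$ from $\mu(\cdot\mid G)$. At least one point of the transcript lies in $G$. If both do, the conditional mean of $U(a)$ is at most $2$.

Otherwise $o=\{(a_1,T),(a_2,T^c)\}$ with $a_1\notin G$ and $a_2\in G$. The posterior odds that the truth is $a_1$ equal
\[
\frac{\tilde\omega(T^c)/\mu(G)}{\tilde\omega(T)\,U(a_1)}\le\frac2{\theta U(a_1)} .
\]
So the conditional mean is at most $2+2/\theta\le3/\theta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}
\textbf{Step 1: The block chain.} For $m\ge d$, consecutive blocks of the series form a Markov chain on $\R^m$. Let $K$ and $K'$ be its kernels under $w$ and $w'$. Their densities are products of $m$ values of $f$. They are positive, bounded by $\|f\|_\infty^m$, and jointly continuous in the parameter and the two blocks.

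Choose $\rho_+\in(\rho,1)$ and $\gamma\in(0,1)$ with $L<\gamma\beta\log(1/\rho_+)$. Let $e(X)$ denote the last $d$ entries of a block $X$, and define
\[
V_+(X)=1+\|e(X)\|_2^\beta+\rho_+^{m\beta}\|X\|_2^\beta,\qquad V=V_+^\gamma\le V_+ .
\]
Both functions have compact sublevel sets. By \eqref{eq:decay}, the contribution of $X$ to the next block has norm at most $C\|e(X)\|_2$, and its contribution to the last $d$ entries of that block has norm at most $C\rho_+^m\|e(X)\|_2$. Here $C$ does not depend on $m$. So $K'V_+\le C\rho_+^{m\beta}V_++D$ for all $w'$ near $w$, with some $D=D(m)\ge1$. Jensen's inequality gives $K'V\le(C\rho_+^{m\beta})^\gamma V+D$.

Put $\theta=e^{-Lm}/2$, $A=6/\theta\ge12$ and $\lambda=\theta/100$, so that $A\lambda=0.06$. For $m$ large and all $w'$ near $w$, including $w'=w$,
\begin{equation}\label{eq:drift}
K'V_+\le\lambda V_++D,\qquad K'V\le\lambda V+D .
\end{equation}
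Fix such an $m$. Let $\zeta=\omega([m])/4$ and write $\omega=(1-2\zeta)\tilde\omega+2\zeta\delta_{[m]}$. Then $\tilde\omega(S^c)\ge\theta\tilde\omega(S)$ for all $S$.

\medskip\noindent\textbf{Step 2: A contracting norm.} On the compact set $\{V\le16D\}$, the measures $K(X,\cdot)$ have a common component of some mass $\kappa\in(0,1]$. Set
\[
\Lambda=2D/\kappa,\qquad \|\Delta\|_*=\|\Delta\|_V+\Lambda\|\Delta\| .
\]
Suppose that $\Delta(1)=0$. Each of $\Delta_+$ and $\Delta_-$ gives mass at least $\|\Delta\|/2-\|\Delta\|_V/(16D)$ to $\{V\le16D\}$. Hence $\|\Delta K\|\le(1-\kappa)\|\Delta\|+\kappa\|\Delta\|_V/(8D)$. Also $\|\Delta K\|_V\le\lambda\|\Delta\|_V+D\|\Delta\|$ by \eqref{eq:drift}. Together these give
\begin{equation}\label{eq:harris}
\|\Delta K\|_*\le(\lambda+\tfrac14)\|\Delta\|_V+(1-\tfrac\kappa2)\Lambda\|\Delta\| .
\end{equation}

\medskip\noindent\textbf{Step 3: The remaining constants.} Let $B=2D$ and $\chi=\max\{3/4,1-\kappa/2\}$. Choose $H\ge4A$ so large that
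\begin{equation}\label{eq:H}
2A\lambda(1+4B/H)+4A(D+\Lambda)/H\le\tfrac14,
\end{equation}
and put $\mathcal C=\{V\le H\}$. Let $\mathcal P$ be the set of probability measures $\pi$ with $\pi(V_+)\le3AB$. By \eqref{eq:drift}, every $\pi\in\mathcal P$ satisfies $\pi K(V_+)\le B$ and $\pi K'(V_+)\le B$. The family $\mathcal P$ is tight. So there is $c_H>0$ such that the density of $\pi K$ is at least $c_H$ on $\mathcal C$ for every $\pi\in\mathcal P$. Choose $0<\eta\le\zeta$ with $(\|f\|_\infty^m+1)\eta\le\zeta c_H/2$.

Finally, choose $\delta$ so that $\|w'-w\|_2\le\delta$ implies, for every $\pi\in\mathcal P$,
\begin{equation}\label{eq:pert}
\|\pi(K-K')\|_*\le(1-\chi)\eta,\qquad \sup_{\mathcal C}|\pi(K-K')|\le\eta .
\end{equation}
To see that this is possible, first restrict both blocks to $\{V_+\le R\}$. There the transition densities converge uniformly as $w'\to w$. The remaining contribution tends to zero as $R\to\infty$, uniformly in $\pi$ and $w'$. This follows from \eqref{eq:drift}, the bound on $\pi(V_+)$, the inequality $V\le R^{\gamma-1}V_+$ on $\{V_+>R\}$, and the boundedness of the densities.

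\medskip\noindent\textbf{Step 4: The two adversaries.} For now, start both series from the zero block. For each block, the adversary generates a transcript $o$ and outputs $y(o)$. Let $\pi$ and $\pi'$ be the conditional laws of the latest clean block given the transcripts so far, under $w$ and $w'$ respectively. We maintain the invariant
\begin{equation}\label{eq:inv}
\pi,\pi'\in\mathcal P,\qquad\|\pi-\pi'\|\le\eta,\qquad\|\pi K-\pi'K'\|_*\le\eta .
\end{equation}
It holds initially by \eqref{eq:pert}. Assuming it, we arrange that the next transcript has the same conditional law in both models.

Let $p=\pi K$, $p'=\pi'K'$ and $\Delta=p-p'$. Given the past transcripts, the next block and its corrupted set have law $p\otimes\omega$ in one model and $p'\otimes\omega$ in the other. On $\mathcal C$, \eqref{eq:pert} and \eqref{eq:inv} give $|\Delta|\le\|f\|_\infty^m\eta+\eta\le\zeta c_H/2$. Hence $|\Delta|\le\zeta\min(p,p')$ on $\mathcal C$. Define
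\[
g=(1-\zeta)\min(p,p'),\quad b=\Delta_+1_{\mathcal C^c},\quad b'=\Delta_-1_{\mathcal C^c},\quad \nu=p-g-b,\quad \nu'=p'-g-b'.
\]
Then $\nu=\zeta\min(p,p')+\Delta_+1_{\mathcal C}\le2\zeta p$. Since $\|\Delta\|\le\zeta$, we also have $\nu(1)\ge\zeta/2\ge b'(1)$. So $\bar\nu=\nu/\nu(1)$ satisfies $\bar\nu\le4p$. Likewise $\bar\nu'=\nu'/\nu'(1)\le4p'$.

Let $\mu$ be the sum of $g$, $b$ and $b'$, placed on three labelled copies of $\R^m$. Its mass is $\mu(1)=1-\nu(1)+b'(1)\le1$. Apply Lemma~\ref{lem:decoy} to $\mu/\mu(1)$. Take $U_1=V_+$, and let $U_2$ equal $V$ on the last two copies and zero on the first. Let $q$ be the resulting law of the transcript. Multiply the posterior law of the truth by $\mu(1)$, and call its three components $g_o,b_o,b'_o$. Their averages under $q$ are $g,b,b'$. For $q$-almost every $o$,
\begin{equation}\label{eq:post}
(g_o+b_o+b'_o)(V_+)\le2AB,\qquad(b_o+b'_o)(V)\le A\|\Delta\|_V .
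\end{equation}
Define probability measures
\[
\pi_o=g_o+b_o+\big(1-(g_o+b_o)(1)\big)\bar\nu,\qquad
\pi'_o=g_o+b'_o+\big(1-(g_o+b'_o)(1)\big)\bar\nu' .
\]
Their averages under $q$ are $p$ and $p'$.

We claim that the adversary for $w$ can realize the joint law $q(do)\pi_o(dX)$. To show this, we attach a corrupted set to each outcome. On the part $q(do)(g_o+b_o)(dX)$, take the set $S$ from the decoy experiment. On this part, $(X,S)$ has measure $(g+b)\otimes\tilde\omega$, and $y(o)=X$ outside $S$. Since $g+b\ge(1-2\zeta)p$, we may keep $S$ with probability $(1-2\zeta)p(X)/(g+b)(X)$ and otherwise enlarge it to $[m]$. On the remaining part, attach $[m]$. The block and the attached set now have law
\[
(1-2\zeta)\,p\otimes\tilde\omega+2\zeta\,p\otimes\delta_{[m]}=p\otimes\omega,
\]
and $y(o)=X$ outside the attached set. The adversary samples $o$ from its conditional law given the actual block and corrupted set.

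The same construction works for $w'$. In both models the transcript has law $q$, and the new posteriors are $\pi_o$ and $\pi'_o$. All these objects are given by explicit formulas and depend measurably on the history.

\medskip\noindent\textbf{Step 5: The invariant is preserved.} By \eqref{eq:post}, $\pi_o(V_+)\le2AB+4B\le3AB$, and likewise for $\pi'_o$. So both lie in $\mathcal P$.

The three posterior components have total mass $\mu(1)$. Hence $1-(g_o+b_o)(1)=\nu(1)+(b'_o-b')(1)$, and symmetrically for the primed quantities. Using $\nu-\nu'=\Delta-b+b'$, we obtain $\pi_o-\pi'_o=\Delta+E$, where
\[
E=(b_o-b)-(b'_o-b')+(b'_o-b')(1)\,\bar\nu-(b_o-b)(1)\,\bar\nu' .
\]
The measure $b_o+b+b'_o+b'$ is carried by $\{V>H\}$, and its $V$-integral is at most $2A\|\Delta\|_V$. Therefore
\[
\|E\|\le(4A/H)\|\Delta\|_V,\qquad\|E\|_V\le2A(1+4B/H)\|\Delta\|_V .
\]
The first bound gives $\|\pi_o-\pi'_o\|\le\|\Delta\|+\|\Delta\|_V\le\|\Delta\|_*\le\eta$. By \eqref{eq:drift} and \eqref{eq:H},
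\[
\|EK\|_*\le\lambda\|E\|_V+(D+\Lambda)\|E\|\le\tfrac14\|\Delta\|_V .
\]
Combining this with \eqref{eq:harris} and \eqref{eq:pert},
\[
\|\pi_oK-\pi'_oK'\|_*\le\|\Delta K\|_*+\|EK\|_*+\|\pi'_o(K-K')\|_*\le\chi\eta+(1-\chi)\eta=\eta .
\]
So \eqref{eq:inv} holds almost surely after every block. The transcripts, and hence the observations, have the same law in the two models.

\medskip\noindent\textbf{Step 6: Stationarity.} Start the construction at time $-km$, and glue the two models along their common observations. On $[n]$, this gives a coupling of $(x,Z)$ and $(x',Z')$ in which $x_t=x'_t$ for all $t\notin Z\cup Z'$. As $k\to\infty$, each marginal converges weakly to the product of the stationary law of the series and the law of the locations. The couplings are therefore tight. The agreement condition is closed, so a subsequential limit also satisfies it.

In the limiting coupling, set $y_t=x_t$ for $t\notin Z$ and $y_t=x'_t$ for $t\in Z$. Then $y$ agrees with $x$ outside $Z$ and with $x'$ outside $Z'$. It is thus a valid observation in both models. \qed

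\subsection{Proof of Theorem~\ref{thm:imp}}
We check the hypothesis of Proposition~\ref{prop:block}. In case (ii), the Bernoulli law satisfies it with $L=\log\frac{1-\eps}\eps$. In case (iii), the law $(1-\eps)\delta_\emptyset+\eps\delta_{[m]}$ satisfies it for any $L>0$ once $m$ is large.

In case (i), choose $0<\eps'<\eps$ and $L$ with $\KL(1-\eps'\|\eps)<L<\beta\log(1/\rho)$. Put
\[
k=\lfloor\eps'm\rfloor,\qquad c=\tfrac12(1-\eps'/\eps),\qquad \theta_m=c\binom mk\eps^{m-k}(1-\eps)^k .
\]
Under $\omega$, let $S$ be a uniform subset of size $m-k$ with probability $\theta_m$. Let it equal each of $\emptyset$ and $[m]$ with probability $c\eps^m$. Otherwise let it be a uniform subset of size $k$.

The first component is dominated by $c$ times the Bernoulli law. So for every nonempty $A\subseteq[m]$,
\[
\P(A\subseteq S)\le c\eps^{|A|}+c\eps^m+(\eps')^{|A|}\le(2c+\eps'/\eps)\,\eps^{|A|}=\eps^{|A|}.
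\]
Independent blocks therefore give an $\eps$-scattered $Z$. For large $m$ we have $\omega(S^c)\ge\theta_m\omega(S)$ for all $S$. By Stirling's formula, $\theta_m=\exp(-m\KL(1-\eps'\|\eps)+O(\log m))\ge e^{-Lm}$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
We may start both series from rest at time $-n$. This changes the law of $(x_1,\dots,x_n)$ by $o(1)$ in total variation, uniformly near $w$. Indeed, by the Markov property it suffices to compare $(x_1,\dots,x_d)$. The two starts shift this vector by $O_{\P}(\rho_+^n)$, independently of $\xi_1,\dots,\xi_d$, and translation is continuous in $L^1$.

Relabel the times as $1,\dots,2n$. Write $x=T^{-1}\xi$ and $x'=(T')^{-1}\xi$, where $T$ and $T'$ are the unit lower triangular matrices of the two recurrences. Let $F=f^{\otimes2n}$ and $\Delta_t=x'_t-x_t$. Consider the hybrids
\[
x^{(t)}=(x'_1,\dots,x'_t,x_{t+1},\dots,x_{2n})=G_tx .
\]
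The matrix $G_t$ is unit lower triangular and satisfies $G_te_t=e_t$. So $x^{(t)}$ has density $p_t(z)=F(TG_t^{-1}z)$. Since $x^{(t-1)}=x^{(t)}-\Delta_te_t$,
\begin{equation}\label{eq:ratio}
\frac{p_t(x^{(t-1)})}{p_{t-1}(x^{(t-1)})}=\frac{F(\xi-\Delta_tTe_t)}{F(\xi)} .
\end{equation}

The adversary starts from $Y=x$ and processes $t=1,\dots,2n$, using independent uniform variables $U_t$. If $U_t<1-p_t(Y)/p_{t-1}(Y)$, it redraws $Y_t$ from the density proportional to $(p_t-p_{t-1})_+$, holding the other coordinates fixed. Those other coordinates have the same joint law under $p_{t-1}$ and $p_t$. So this step turns the law $p_{t-1}$ into $p_t$, and the final $Y$ has the law of $x'$.

The set $Z=\{t:U_t<\eps\}$ is Bernoulli and independent of $x$. Every change lies in $Z$ unless $p_t(Y)/p_{t-1}(Y)<1-\eps$ at some step. In that event the adversary outputs $x$ instead. Before step $t$, the vector $Y$ has the law of $x^{(t-1)}$. So the event has probability at most the sum over $t$ of the probabilities that \eqref{eq:ratio} is below $1-\eps$.

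Let $\delta=\|w'-w\|_2$, and note that $\|Te_t\|_1\le C$. In case (a), a ratio below $1-\eps$ forces $|\Delta_t|\ge c'\eps$. By \eqref{eq:decay} and Lemma~\ref{lem:tail}, the sum is at most $Cn(\delta/\eps)^\alpha\le1/8$.

In case (b), with probability at least $1-n^{-2}$ we have $\max_t|\xi_t|\le C\sqrt{\log n}$ and $\max_t|\Delta_t|\le C\delta\sqrt{\log n}$. The logarithm of \eqref{eq:ratio} is then at least $-C\delta\log n\ge-\eps$, so the sum is $O(1/n)$.

In both cases, restricting to the last $n$ times gives total variation distance at most $1/8+o(1)\le1/4$. \qed

\end{document}
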